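# How Many Directions Must Be Aggregated? Tight Bounds for Private Zeroth-order Optimization with Gaussian Sum Releases

Claude

*Autonomous unpublished manuscript*

## Abstract

*DP-AggZO* (Bao et al., USENIX Security 2025) queries each record along $K$ random directions and clips the $K$ answers jointly. A larger $K$ lowers the clipping bias but costs more forward passes per update. We ask whether better directions, a better clipping rule, or a better optimizer could give the same benefit at small $K$.

We answer this for all adaptive algorithms that release subsampled, Gaussian-perturbed sums of a bounded function of $2K$ loss values per record and are charged by the Rényi accountant. Take regularized linear losses with at most $n$ records in the unit ball of $\mathbb R^d$, and a Rényi budget $(\alpha,\varepsilon)$ with $\varepsilon\le1$ and $\alpha\varepsilon\ge\log n$. Put $\rho=\varepsilon/\alpha$ and assume that the first-order error $\gamma=\sqrt{d/\rho}/n$ is at most 1. We prove that the optimal mean squared error is
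$$\Theta\Big(\gamma^2\Big(1+\frac{\min\{d,\ \log_+(n\sqrt\rho/d)\}}{K}\Big)\Big).$$
When $n\sqrt\rho\ge d^{1+\Omega(1)}$ and $d\ge\log n$, *DP-AggZO* is therefore optimal in this class for every $K$, up to constants. When $n\sqrt\rho\le d$, a new algorithm attains the first-order error with two loss values per release, while every preset schedule of *DP-AggZO* needs $K=\Omega(\log(1/\gamma))$.

## 1 Introduction

Zeroth-order methods fine-tune large models with forward passes only, which keeps their memory close to that of inference [15]. Their private version, *DPZero* [21, 22], measures each record's loss difference along one random direction, clips it, and perturbs the sum.

The random direction creates a problem that first-order methods do not have. Even if every gradient has norm at most 1, its inner product with a Gaussian direction is unbounded. A constant clipping threshold leaves a constant bias. The analysis of *DPZero* [22] avoids the bias by raising the threshold, and pays a logarithmic factor in the noise variance.

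Bao et al. [2] proposed *DP-AggZO*, which clips a vector of $K$ loss differences. The norm of this vector concentrates as $K$ grows, so clipping does less harm, and the reported accuracy rises with $K$.

Their work leaves open whether a large $K$ is needed. One could choose directions adaptively, replace clipping by another bounded map, or combine several thresholds so that their biases cancel. Known lower bounds for private optimization [3, 5, 16] hold even with exact gradients, so they cannot distinguish between these designs. This leads to our question: *what is the smallest error achievable with $K$ directions per release?*

### 1.1 Our Contribution

We consider algorithms that keep the release mechanism of *DP-AggZO*: Poisson sampling, a sum over records, Gaussian noise, and Rényi accounting. The query points, the function that replaces clipping, and the optimizer are arbitrary and adaptive.

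For regularized linear losses, under the parameter assumptions in the abstract, Theorem 1 determines the optimal error in this class up to absolute constants. Theorem 2 does the same for *DP-AggZO* with its best preset schedule. The table gives the mean squared error divided by $\gamma^2$ in two regimes.

| Regime | *DP-AggZO* | Best algorithm in the class |
|---|---|---|
| $n\sqrt\rho\ge d^{1+\Omega(1)}$, $d\ge\log n$ | $\Theta(1+\log(1/\gamma)/K)$ | $\Theta(1+\log(1/\gamma)/K)$ |
| $n\sqrt\rho\le d$ | $\Theta(1+\log(1/\gamma)/K)$ | $\Theta(1)$ |

In the first regime, nothing in the class can substitute for aggregation. To our knowledge, this is the first lower bound that quantifies how many directions a private release must aggregate. In the second regime, one adaptively chosen query per release replaces all the extra random ones.

Our results are worst-case and asymptotic, and we do not optimize constants. They make no prediction about particular benchmarks.

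## 2 Preliminaries

**Notations.** A dataset $\mathcal D$ is a multiset of at most $n$ records, where $n$ is public. The loss of record $x$ at $\theta\in\mathbb R^d$ is $\mathcal L(\theta;x)$. We write $\|\cdot\|$ for the Euclidean norm, $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$, $\mathrm{clip}_c(y)=y\min\{1,c/\|y\|\}$, and $\log_+a=\max\{0,\log a\}$. Hidden constants are absolute unless stated otherwise.

### 2.1 Differential Privacy

We use Rényi differential privacy (RDP) [17] of integer order $\alpha\ge2$, where neighbors differ by adding or removing a record. A Gaussian sum with Poisson sampling rate $q$ and noise multiplier $\sigma$ has cost [18]
$$\varepsilon(q,\sigma)=\frac1{\alpha-1}\log\mathbb E\exp\Big(\frac{B(B-1)}{2\sigma^2}\Big),\qquad B\sim\mathrm{Bin}(\alpha,q).\tag{1}$$
This is the accountant of [2, Lemma 5]. For $q=1$ the cost is $\alpha/(2\sigma^2)$.

If the costs always sum to at most $\varepsilon$, the algorithm is $(\alpha,\varepsilon)$-RDP [10, 17]. Taking $\alpha=1+\lceil\log(1/\delta)/\varepsilon\rceil$ then gives $(2\varepsilon,\delta)$-DP.

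### 2.2 DP-AggZO

In iteration $t$, draw a standard Gaussian matrix $Z_t=(z_1,\dots,z_K)\in\mathbb R^{d\times K}$ and a Poisson batch $\mathcal B_t$ with rate $q_t$. Let $\Delta_t(x)\in\mathbb R^K$ have entries $(\mathcal L(\theta_t+\phi z_k;x)-\mathcal L(\theta_t-\phi z_k;x))/(2\phi)$. The gradient estimate is
$$G_t=\frac{Z_t}{q_tnK}\Big(\sum_{x\in\mathcal B_t}\mathrm{clip}_{c_t}(\Delta_t(x))+c_t\sigma_t\xi_t\Big),\qquad \xi_t\sim\mathcal N(0,I_K).$$
Our threshold is $K$ times that of [2], and we normalize by the public $n$ instead of a noisy count.

For linear losses, $\Delta_t(x)=Z_t^\top\nabla\mathcal L(\theta_t;x)$ exactly. Our upper bounds for other losses assume this identity, which is the convention $\phi\to0$ of [2].

## 3 Problem Definition

**Problem.** We want to approximate the minimizer $\theta^*$ of
$$F(\theta)=\frac1n\sum_{x\in\mathcal D}\mathcal L(\theta;x)+\frac12\|\theta\|^2 .$$
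The error of an output $\hat\theta$ is defined by $\mathrm{err}^2=\sup_{|\mathcal D|\le n}\mathbb E\|\hat\theta-\theta^*\|^2$.

By *convex losses* we mean convex, differentiable, 1-Lipschitz ones. By *linear losses* we mean $\mathcal L(\theta;x)=-\langle\theta,x\rangle$ with $\|x\|\le1$. In the linear case $\theta^*=\frac1n\sum_xx$, so the task is to estimate one average gradient. Moreover,
$$\|\theta-\theta^*\|^2=\|\nabla F(\theta)\|^2=2(F(\theta)-F(\theta^*)).$$

**Definition 1 ($K$-direction algorithm).** *The algorithm runs for any fixed finite number of rounds. In round $t$, using public randomness and earlier releases, it chooses points $\theta_{t,1},\dots,\theta_{t,2K}$, a rate $q_t$, a multiplier $\sigma_t$, and a measurable encoder $f_t$ from $\mathbb R^{2K}$ to a Euclidean space with $\sup\|f_t\|\le1/\sigma_t$. It draws a secret Poisson batch $\mathcal B_t$ with rate $q_t$ and releases*
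$$y_t=\sum_{x\in\mathcal B_t}f_t\big(\mathcal L(\theta_{t,1};x),\dots,\mathcal L(\theta_{t,2K};x)\big)+\mathcal N(0,I).$$
*We require $\sum_t\varepsilon(q_t,\sigma_t)\le\varepsilon$ along every run. The output is any function of the releases and the public randomness.*

*DP-AggZO* is an example. It starts at $\theta_1=0$ and updates $\theta_{t+1}=(1-\eta_t)\theta_t-\eta_tG_t$, treating the regularizer as weight decay. A *preset schedule* fixes all $(c_t,q_t,\sigma_t,\eta_t)$ in advance and outputs a fixed linear combination of the iterates.

**Parameters.** Put
$$\rho=\frac\varepsilon\alpha,\qquad\gamma=\frac{\sqrt d}{n\sqrt\rho},\qquad A=\frac{n\sqrt\rho}{d}=\frac1{\gamma\sqrt d}.$$
Throughout, we assume
$$\varepsilon\le1,\qquad\alpha\varepsilon\ge\log n,\qquad\gamma\le1.\tag{2}$$
With $\alpha$ chosen as in Section 2.1, the middle condition holds whenever $\delta\le1/n$, and $\gamma$ is of order $\sqrt{d\log(1/\delta)}/(n\varepsilon)$.

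**Theorem 1 (Optimal error).** *Assume (2). For every $K\ge1$, the smallest $\mathrm{err}^2$ of a $K$-direction algorithm on linear losses is*
$$\Theta\Big(\gamma^2\Big(1+\frac{\min\{d,\log_+A\}}K\Big)\Big).$$

**Theorem 2 (Error of DP-AggZO).** *Assume (2). For every $K\ge1$, some preset schedule of DP-AggZO has $\mathrm{err}^2=O(\gamma^2(1+\log(1/\gamma)/K))$ on convex losses (with $\phi\to0$). Every preset schedule has $\mathrm{err}^2=\Omega(\gamma^2(1+\log(1/\gamma)/K))$ on linear losses.*

**Corollary 1.** *Assume (2), $d\ge\log n$, and $n\sqrt\rho\ge d^{1+\kappa}$ for a fixed $\kappa>0$. On convex losses (with $\phi\to0$), DP-AggZO is optimal among $K$-direction algorithms for every $K$, and error $O(\gamma)$ is attainable exactly when $K=\Omega(\log(1/\gamma))$. The constants depend on $\kappa$.*

Indeed, linear losses are convex, and in this regime $d\ge\log A\ge\frac\kappa{1+\kappa}\log(1/\gamma)$.

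**Effective rank.** The lower bound also applies under the effective-rank assumption of [2, 22], with the rank $r$ in place of $d$ and the error measured by $\|\nabla F\|^2$. To see this, place the records in an $r$-dimensional subspace and regularize only that subspace.

## 4 Motivation and Idea

All remaining proofs are in the Appendix.

### 4.1 Revisiting the Clipping Error of DP-AggZO

In expectation, clipping multiplies each gradient by a weight. For $K=1$ this was observed in [11, Proposition 2.1].

**Lemma 1.** *Let $Z\in\mathbb R^{d\times K}$ and $\xi\in\mathbb R^K$ be independent standard Gaussians.*

*(i) For $\|v\|\le1$, we have $\frac1K\mathbb E[Z\,\mathrm{clip}_c(Z^\top v)]=h_c(v)v$, where $h_c(v)\in[0,1]$ is nondecreasing in $c$. If $c^2\ge5K+4\lambda$, then $h_c(v)\ge1-e^{-\lambda}$.*

*(ii) Let $\|v_x\|\le1$, and let $w_x(Z)\in[-1,1]$ be arbitrary weights. For every unit vector $e$, the estimate $G=\frac Z{nK}\big(\sum_{x\in\mathcal D}w_x(Z)Z^\top v_x+c\sigma\xi\big)$ satisfies $\mathbb E\langle G,e\rangle^2\le3+c^2\sigma^2/(n^2K)$.*

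Thus $c^2=O(K+\log(1/\gamma))$ brings the bias down to $\gamma$, and the noise variance scales with $c^2/K$. This gives the upper bound in Theorem 2.

### 4.2 Idea: Extrapolating in the Gradient Norm

Let $\Phi(u)$ be the inner product between a record of squared norm about $1/u$ and its expected contribution to $n\hat\theta$. Accuracy forces $\Phi(u)\approx1/u$ for records inside the unit ball.

A single release sees such a record only through a Gaussian vector of dimension $O(K)$. The density of this vector is analytic in $u$, with growth controlled by $K$. An accurate algorithm must therefore also respond to records far *outside* the ball, and its noise must be large enough to hide them.

**Lemma 2 (Extrapolation).** *Let $J\ge64K$. There is a probability measure $\omega$ on $[4,\infty)$, depending only on $J/K$, with the following property. If $\Phi$ is holomorphic on $\{\mathrm{Re}\,u>0\}$ and*
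$$|\Phi(u)|\le\frac M{\sqrt{\mathrm{Re}\,u}}\Big(\frac{|u|}{\mathrm{Re}\,u}\Big)^K,\qquad\int\Big|\Phi(u)-\frac1u\Big|\,d\omega(u)\le e^{-J/2},\tag{3}$$
*then $M\ge\frac1{16}\sqrt{J/K}$.*

In both of our applications, $M=O(\mathrm{err}/\gamma)$.

**Challenge.** In a general algorithm, a record also affects later queries, and the output is nonlinear in the releases. The record's influence is then a product over all rounds. It involves far more than $2K$ directions, so the growth bound in (3) is unavailable.

## 5 The Lower Bound

### 5.1 Linearizing an Adaptive Algorithm

We resolve the challenge by duplicating records. Accuracy requires the response to $k$ copies of a record to be nearly linear in $k$. On the other hand, every term of the likelihood ratio that involves two or more rounds is divisible by $k^2$. Interpolation in $k$ removes those terms.

Run a $K$-direction algorithm with linear losses on a possibly random dataset $\mathcal D_0$. Its *history* consists of $\mathcal D_0$, the public randomness, the batches drawn from $\mathcal D_0$, and the releases. For any $x\in\mathbb R^d$, let $\Lambda_k(x)$ be the likelihood ratio of the history when $k$ copies of $x$ are added. Expectations in the next lemma refer to the run on $\mathcal D_0$.

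**Lemma 3 (Linearization).** *Let $J$ be an integer with $1\le J\le\alpha\varepsilon/1024$, and put*
$$k_0=\Big\lfloor\frac1{32\sqrt{J\rho}}\Big\rfloor\ge1,\qquad a_s=\frac{(-1)^{s-1}}s\binom Js .$$
*There are random functions $U_t$, with sum $U$, such that for every $x\in\mathbb R^d$:*

*(i) $U_t(x)$ depends on $x$ only through its projection on the span of the query points of round $t$;*

*(ii) the $U_t(x)$ are martingale differences, and $\sum_t\mathbb E\,U_t(x)^2\le81\rho$;*

*(iii) $\big\|k_0U(x)-\sum_{s=1}^Ja_s(\Lambda_{k_0s}(x)-1)\big\|_{L^2}\le2^{-J}$.*

### 5.2 Analysis

The term $\gamma^2$ in Theorem 1 is the classical cost of privacy [3, 5]. We include a proof for our accountant.

**Lemma 4.** *Under (2), every $K$-direction algorithm has $\mathrm{err}=\Omega(\gamma)$ on linear losses.*

For the second term, we draw Gaussian records with random scales and random multiplicities. Lemma 3 supplies the growth bound in (3), and accuracy supplies the approximation bound.

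**Lemma 5.** *Under (2), every $K$-direction algorithm has $\mathrm{err}^2=\Omega(\gamma^2\min\{d,\log_+A\}/K)$ on linear losses.*

Lemmas 4 and 5 give the lower bound of Theorem 1.

## 6 A Matching Algorithm

### 6.1 Algorithm

Fix a point $\theta$ and write $v_x=\nabla\mathcal L(\theta;x)$. By Lemma 1, the clipping bias has the form $\frac1n\sum_xw_xv_x$ with small weights $w_x$. A higher threshold estimates this bias, but with more noise. In high dimension that noise is nearly orthogonal to every $v_x$, so it can be removed by fitting the estimate with a small-weight combination of the $v_x$.

The fit needs only the sign of each record's correlation with the current residual, which is one extra measurement. Clipping inside the fit is harmless, because it changes the available weights by at most a factor of two.

**Algorithm 1.** Set $T=\lceil d/\gamma^2\rceil$ and $m=\lceil\log(1/\gamma)\rceil$. For $0\le j\le m$, set
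$$\lambda_j=\log_+A+j,\qquad c_j^2=5K+4\lambda_j,\qquad b_j=2^{-j-2},\qquad\sigma_j^2=\frac T{2b_j\rho}.$$
Let $C_0=\mathrm{clip}_{c_0}$ and $C_j=\mathrm{clip}_{c_j}-\mathrm{clip}_{c_{j-1}}$ for $j\ge1$. Below, $Z$, $z$ and $\xi$ are fresh standard Gaussians in every release.

1. For $j=0,\dots,m$, let $Y_j$ be the average of $T$ independent copies of
$$\frac Z{nK}\Big(\sum_{x\in\mathcal D}C_j(Z^\top v_x)+c_j\sigma_j\xi\Big).$$
2. For $j=1,\dots,m$, put $\beta_j=e^{-\lambda_{j-1}}$ and $p_0=0$. For $t=1,\dots,T$, compute
$$H_t=\frac{2\beta_j}n\,z\Big(\sum_{x\in\mathcal D}\mathrm{sign}\langle Y_j-p_{t-1},v_x\rangle\cdot\mathrm{clip}_3\langle z,v_x\rangle+3\sigma_j\xi\Big)$$
and $p_t=(H_1+\dots+H_t)/t$. Let $P_j=p_T$.
3. Output $\hat v=Y_0+P_1+\dots+P_m$.

Step 2 uses two directional derivatives per release, so for general losses it needs $K\ge2$. For linear losses these derivatives are the loss values at $Y_j-p_{t-1}$ and $z$, so $K=1$ suffices.

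### 6.2 Analysis

**Lemma 6.** *Algorithm 1 respects the budget $(\alpha,\varepsilon)$. If $\|v_x\|\le1$ for all records, then*
$$\mathbb E\Big\|\hat v-\frac1n\sum_{x\in\mathcal D}v_x\Big\|^2=O\Big(\gamma^2\Big(1+\frac{\log_+A}K\Big)\Big).$$

For linear losses we output $\hat\theta=-\hat v$. When $d<\log_+A$, we instead split the coordinates into $\lceil d/K\rceil$ blocks of size at most $K$. We release the sum over each block with threshold 1, rate 1 and $\sigma^2=\lceil d/K\rceil/(2\rho)$. Nothing is clipped, and the squared error is $\gamma^2\lceil d/K\rceil/2$. This completes the upper bound of Theorem 1.

Algorithm 1 uses $(2m+1)T$ full-batch releases. Its purpose is to show that the lower bound is tight. We do not claim that it reduces the total number of forward passes.

## 7 Related Work

**DP zeroth-order methods.** The analyses of *DPZero* [22] and *DP-AggZO* [2] give upper bounds for particular algorithms. Gollapudi et al. [11] study the reweighting caused by scalar clipping without privacy noise. Chien et al. [6] show that $K$ also matters when intermediate iterates are hidden, which is outside our accounting model.

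**Lower bounds.** Duchi et al. [7] treat non-private zeroth-order optimization. Fingerprinting arguments [4, 5] give the first-order rate [3], and Lemma 4 is an instance of them. Acharya et al. [1] and Menart and Nikolov [16] bound the number of gradient queries made through a private oracle. We allow any number of queries and restrict what each release sees of a record. Feldman et al. [9] meet a similar logarithm in statistical-query mean estimation with random rotations. They remove it with Kashin's representation, which reads the whole vector.

**Techniques.** The three-lines theorem was used for statistical lower bounds by Polyanskiy et al. [20]. Kamath et al. [14] use analyticity to rule out unbiased estimation under pure DP. Our new step is Lemma 3, which makes such an argument apply to adaptive, subsampled algorithms. Step 2 of Algorithm 1 builds on the projection mechanism [19] and its Frank–Wolfe implementation [8]. There the convex body is public. Here it depends on the private data and is accessed only through clipped releases.

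## 8 Conclusion

We determined how the optimal error on linear losses depends on the number of directions in a Gaussian sum release. Under (2), *DP-AggZO* cannot be improved in this class by more than a constant when $n\sqrt\rho\ge d^{1+\Omega(1)}$ and $d\ge\log n$. When $n\sqrt\rho\le d$, its logarithmic overhead can be removed entirely.

The lower bound uses duplicated records and requires that each round apply the same encoder to every record. It does not cover non-Gaussian mechanisms or hidden per-record state, such as individual privacy filters [10]. Whether the high-dimensional improvement extends to optimizing all convex losses is open.

## A Appendix

### A.1 Additional Background

**Chi-squared tails.** For $a>0$,
$$\Pr[\chi_m^2>a]\le2^{m/2}e^{-a/4},\qquad\mathbb E[\chi^2_m\mathbf 1\{\chi_m^2>a\}]=m\Pr[\chi^2_{m+2}>a].\tag{4}$$

**Bessel's inequality.** Let $\nu_u=\mathcal N(0,I_d/(ud))$. The coordinate functions are orthogonal in $L^2(\nu_u)$, so every complex $g\in L^2(\nu_u)$ satisfies
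$$\Big\|\int x\,g(x)\,d\nu_u\Big\|^2\le\frac1{ud}\int|g|^2\,d\nu_u.\tag{5}$$

**Harris's inequality [12].** Nonnegative increasing functions $g_i$ of independent bits satisfy $\mathbb E\prod_ig_i\ge\prod_i\mathbb Eg_i$.

**Hirschman's three-lines inequality [13].** Let $0<\zeta_0<\pi/2$ and $\tau=2\zeta_0/\pi$. There is a probability measure $\omega_0$ on the line $\mathrm{Re}\,\zeta=\pi/2$, depending only on $\zeta_0$, with the following property. If $\psi$ is continuous and bounded by $B$ on the strip $0\le\mathrm{Re}\,\zeta\le\pi/2$, and holomorphic inside, then $|\psi(\zeta_0)|\le B^{1-\tau}(\int|\psi|\,d\omega_0)^\tau$.

### A.2 Analyses

**Proof of Lemma 1.** (i) The case $v=0$ is trivial. Otherwise write $Z^\top v=\|v\|g$ with $g\sim\mathcal N(0,I_K)$. The part of $Z$ orthogonal to $v$ is centered and independent of $g$. Hence
$$h_c(v)=\tfrac1K\,\mathbb E\big[\|g\|^2\min\{1,c/(\|v\|\|g\|)\}\big].$$
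By (4), $1-h_c(v)\le\Pr[\chi^2_{K+2}>c^2]\le2^{(K+2)/2}e^{-5K/4-\lambda}\le e^{-\lambda}$.

(ii) The noise is uncorrelated with the rest and contributes $c^2\sigma^2/(n^2K)$. For the rest, apply Jensen's inequality over records, drop the weights, and apply it again over the columns of $Z$. This gives the bound $\max_x\mathbb E[\langle z,e\rangle^2\langle z,v_x\rangle^2]\le3$. □

**Proof of Lemma 2.** Put $u_0=64K/J\le1$. The map $u=u_0/2+4\sin\zeta$ sends the strip into $\{\mathrm{Re}\,u\ge u_0/2\}$ and its right edge into $[4,\infty)$. It sends $\zeta_0=\arcsin(u_0/8)$ to $u_0$. Let $\omega$ be the image of $\omega_0$, and note that $\tau\ge u_0/(4\pi)=16K/(\pi J)$.

Suppose that $M<\frac1{16}\sqrt{J/K}$, that is, $M\sqrt{u_0}<1/2$. Define
$$\psi(u)=u_0(u_0/u)^K\big(\Phi(u)-1/u\big).$$
On $\{\mathrm{Re}\,u\ge u_0/2\}$, the growth bound gives $|\psi|\le2^K(M\sqrt{2u_0}+2)\le3\cdot2^K$. On $[4,\infty)$, we have $|\psi(u)|\le|\Phi(u)-1/u|$. Finally, $|\psi(u_0)|\ge1-M\sqrt{u_0}>1/2$. Hirschman's inequality gives
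$$\tfrac12<3\cdot2^Ke^{-\tau J/2}\le3(2e^{-8/\pi})^K<0.48,$$
a contradiction. □

**Proof of Lemma 3.** Let $\rho_t=\varepsilon(q_t,\sigma_t)/\alpha$, so that $\sum_t\rho_t\le\rho$. Write $f_t(x)$ for the encoder's value on record $x$, and $\mathbb E_t$ for expectation given the history before round $t$. Let $\xi_t$ be $y_t$ minus the contribution of the records of $\mathcal D_0$. In the run on $\mathcal D_0$, it is a fresh standard Gaussian.

*Step 1: the likelihood ratio.* Define
$$E_{t,b}=\exp\Big(b\langle\xi_t,f_t(x)\rangle-\tfrac{b^2}2\|f_t(x)\|^2\Big),\qquad Q_{t,j}=q_t^j\sum_{b=0}^j(-1)^{j-b}\binom jbE_{t,b}.$$
Then $Q_{t,0}=1$, and $\mathbb E_tQ_{t,j}=0$ for $j\ge1$.

Adding $k$ copies of $x$ shifts $\xi_t$ by $Bf_t(x)$, where $B\sim\mathrm{Bin}(k,q_t)$. By Newton's difference formula and $\mathbb E\binom Bj=\binom kjq_t^j$,
$$\Lambda_k(x)=\prod_t\ell_t(k),\qquad\ell_t(k)=\mathbb E_B[E_{t,B}]=\sum_{j\ge0}\binom kjQ_{t,j}.$$

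*Step 2: second moments.* Let $1\le k\le\alpha/2$. Since $\mathbb E_t[E_{t,b}E_{t,b'}]=e^{bb'\|f_t(x)\|^2}$, we have $\mathbb E_t\ell_t(k)^2\le\mathbb Ee^{BB'/\sigma_t^2}$ for independent $B,B'\sim\mathrm{Bin}(k,q_t)$.

Take $\alpha$ independent Bernoulli($q_t$) bits with total $B_*$, and put $r=\lfloor\alpha/(2k)\rfloor\ge\alpha/(4k)$. Form $2r$ disjoint groups of $k$ bits, with sums $B_1,\dots,B_r,B_1',\dots,B_r'$. Then $\binom{B_*}2\ge\sum_{i,j}B_iB_j'$. Harris's inequality and (1) give $(\mathbb Ee^{BB'/\sigma_t^2})^{r^2}\le e^{\alpha^2\rho_t}$. Therefore
$$\mathbb E_t\ell_t(k)^2\le\mathbb Ee^{BB'/\sigma_t^2}\le e^{16k^2\rho_t}.\tag{6}$$

Expanding $e^{bb'\|f_t(x)\|^2}$ in a power series also gives
$$\mathbb E_t[Q_{t,i}Q_{t,j}]=q_t^{i+j}\sum_{p\ge0}\frac{\|f_t(x)\|^{2p}}{p!}\,\mathrm{Sur}(p,i)\,\mathrm{Sur}(p,j)\ge0,$$
where $\mathrm{Sur}(p,j)=\sum_b(-1)^{j-b}\binom jbb^p$ counts surjections from a $p$-set onto a $j$-set. Consequently, for complex coefficients with $|w_j|\le\binom kj$,
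$$\mathbb E_t\Big|1+\sum_{j\ge1}w_jQ_{t,j}\Big|^2=1+\mathbb E_t\Big|\sum_{j\ge1}w_jQ_{t,j}\Big|^2\le\mathbb E_t\ell_t(k)^2\le e^{16k^2\rho_t}.\tag{7}$$

Such bounds multiply over rounds. If $V_t$ is adapted and $\mathbb E_t|V_t|^2\le e^{a\rho_t}$, then $\prod_{s\le t}|V_s|^2e^{-a\rho_s}$ is a supermartingale, so $\mathbb E\prod_t|V_t|^2\le e^{a\rho}$. In particular,
$$\mathbb E\Lambda_1(x)^2\le e^{16\rho}.\tag{8}$$
Steps 1 and 2 do not involve $J$.

*Step 3: the first-order term.* Define
$$U_t(x)=\sum_{j=1}^J\frac{(-1)^{j-1}}jQ_{t,j}.$$
Property (i) holds because $x$ enters only through $f_t(x)$.

The hypothesis on $J$ and $\varepsilon\le1$ give $J\rho\le1/1024$ and $8k_0J\le\frac14\sqrt{J/\rho}\le\alpha/2$. For $j\le J$, apply (7) with $k=2j$ and the single nonzero coefficient $w_j=2^j\le\binom{2j}j$. This yields
$$4^j\,\mathbb E_tQ_{t,j}^2\le e^{64j^2\rho_t}-1\le64j^2\rho_te^{j/16}.$$
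Hence $(\mathbb E_tU_t(x)^2)^{1/2}\le8\sqrt{\rho_t}\sum_{j\ge1}(e^{1/32}/2)^j\le9\sqrt{\rho_t}$, which proves (ii).

*Step 4: interpolation.* Consider
$$\Lambda_k(x;z)=\prod_t\sum_{j\ge0}\binom kjz^jQ_{t,j},$$
and let $P(k)$ be the sum of its coefficients of $z^0,\dots,z^J$. For each history, $P$ is a polynomial in $k$ of degree at most $J$, and $P(0)=1$.

For $j\ge1$, the polynomial $\binom kj$ has no constant term and has linear coefficient $(-1)^{j-1}/j$. Terms involving two or more rounds therefore do not contribute to $P'(0)$, and $P'(0)=U(x)$.

The polynomial $s\mapsto(P(k_0s)-1)/s$ has degree less than $J$, so its $J$-th finite difference vanishes. That is,
$$k_0U(x)=\sum_{s=1}^Ja_s\big(P(k_0s)-1\big).\tag{9}$$

Let $1\le k\le k_0J$ and $|z|=8$. Since $8^j\binom kj\le\binom{8k}j$, inequality (7) with $8k$ in place of $k$ gives
$$\mathbb E|\Lambda_k(x;z)|^2\le e^{1024k^2\rho}\le e^J.$$
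By Cauchy's estimate, the coefficient of $z^p$ has $L^2$ norm at most $8^{-p}e^{J/2}$. Summing over $p>J$ gives $\|\Lambda_k(x)-P(k)\|_{L^2}\le8^{-J}e^{J/2}$. Together with (9) and $\sum_s|a_s|\le2^J$, this proves (iii). □

**Proof of Lemma 4.** Put $\beta=(e^{16\rho}-1)^{1/2}=\Theta(\sqrt\rho)$ and $m=\lfloor\sqrt d/(3\beta)\rfloor\le n$.

If $m=0$, then $\gamma=O(1/n)$. Compare the empty dataset with a single unit record. By (8), $1/n-\mathrm{err}\le e^{8\rho}\,\mathrm{err}$, which suffices.

Otherwise $m=\Omega(n\gamma)$. Draw $p$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $p$, draw $X_1,\dots,X_m$ independently from the product distribution on $\{\pm d^{-1/2}\}^d$ with mean $p$. Let $V$ be the projection of $(n/m)\hat\theta$ onto the unit ball. Differentiating the product distribution gives
$$\mathbb E\Big[V_j\sum_i(X_{ij}-p_j)\,\Big|\,p\Big]=(1/d-p_j^2)\,\partial_{p_j}\mathbb E[V_j\mid p].$$
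Integrate by parts, and compare $V$ with the sample mean using $\mathbb E\|p\|^2=1/3$. We obtain
$$\sum_i\mathbb E\langle V,X_i-p\rangle=2\,\mathbb E\langle V,p\rangle\ge\tfrac23-2(n/m)\,\mathrm{err}.$$
In the run without $X_i$, the variable $\langle V,X_i-p\rangle$ has mean zero and second moment at most $1/d$. By (8) and Cauchy–Schwarz, each summand on the left is at most $\beta/\sqrt d$. The left side is thus at most $1/3$, and $\mathrm{err}\ge m/(6n)$. □

**Proof of Lemma 5.** Put
$$S=\mathrm{err}/\gamma,\qquad\Gamma=n\cdot\mathrm{err}=S\sqrt{d/\rho},\qquad J=\lfloor\min\{d,\log_+A\}/1024\rfloor.$$
Let $J_0$ be a large absolute constant. If $J<\max\{64K,J_0\}$, Lemma 4 suffices. If $S>\sqrt J$, there is nothing to prove. Assume that neither holds. Then $2K\le d$, and Lemma 3 applies because $\log A\le\log n\le\alpha\varepsilon$. Take $\omega$ from Lemma 2.

*Step 1: the hard distribution.* We have $k_0\ge1/(64\sqrt{J\rho})$ and $k_0J\le\sqrt{J/\rho}\le n$. Hence $N=\lfloor n/(k_0J)\rfloor\ge n/(2k_0J)$.

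Independently for $i\le N$, draw $u_i\sim\omega$, then $X_i\sim\nu_{u_i}$, and an independent $s_i$ uniform on $\{0,\dots,J\}$. The dataset contains $k_0s_i$ copies of $X_i$ if $\|X_i\|\le1$, and none otherwise. It always has at most $n$ records, all in the unit ball.

Let $R=n\hat\theta-\sum_{x\in\mathcal D}x$. Let $\mathcal D_0$ omit the copies of $X_1$, and let $R_0$ be the same residual in the run on $\mathcal D_0$. Both residuals have $L^2$ norm at most $\Gamma$. Apply Lemma 3 to $\mathcal D_0$ and define, for $u>0$,
$$\Phi(u)=\int\big\langle\mathbb E[R_0U(x)],x\big\rangle\,d\nu_u(x).$$

*Step 2: growth.* Let $\mathcal V_t$ be a $2K$-dimensional subspace containing the query points of round $t$, chosen from the history before that round. For $\mathrm{Re}\,u>0$, put
$$W_t(u)=\int_{\mathcal V_t}y\,U_t(y)\Big(\frac{ud}{2\pi}\Big)^Ke^{-ud\|y\|^2/2}\,dy.$$
For real $u$, Lemma 3(i) gives $W_t(u)=\int x\,U_t(x)\,d\nu_u$, so $\Phi(u)=\sum_t\mathbb E[R_0^\top W_t(u)]$. This formula extends $\Phi$ holomorphically to $\mathrm{Re}\,u>0$, since the kernel is locally uniformly dominated by a multiple of a Gaussian density.

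The modulus of the kernel at $u$ is $(|u|/\mathrm{Re}\,u)^K$ times the kernel at $\mathrm{Re}\,u$. By (5),
$$\|W_t(u)\|^2\le\Big(\frac{|u|}{\mathrm{Re}\,u}\Big)^{2K}\frac1{d\,\mathrm{Re}\,u}\int U_t^2\,d\nu_{\mathrm{Re}\,u}.$$
The $W_t(u)$ are martingale differences, so their second moments add. Lemma 3(ii) and Cauchy–Schwarz now give the first bound in (3), with $M=9\Gamma\sqrt{\rho/d}=9S$.

*Step 3: accuracy for one group of copies.* Let $g(x,s)=\mathbb E[R\mid X_1=x,s_1=s]$, and let $g_0=g(x,0)=\mathbb ER_0$. The algorithm depends only on the multiset $\mathcal D$, so the same $g$ serves for every index $i$.

The variables $g(X_i,s_i)-\mathbb ER$ are projections of $R$ onto mutually orthogonal subspaces of $L^2$. Hence $\mathbb E\|g(X_1,s_1)-\mathbb ER\|^2\le\Gamma^2/N$. This variance is half the mean squared distance between two independent copies. Keeping only the pairs in which exactly one multiplicity is zero gives
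$$\sum_{s=1}^J\mathbb E\|g(X_1,s)-g_0\|^2\le(J+1)^2\Gamma^2/N.\tag{10}$$

For $\|x\|\le1$, a change of measure gives $\mathbb E[R_0\Lambda_{k_0s}(x)]=g(x,s)+k_0sx$. Define
$$\tilde U(x)=\frac1{k_0}\sum_{s=1}^Ja_s(\Lambda_{k_0s}(x)-1),\qquad e(x)=\frac1{k_0}\sum_{s=1}^Ja_s(g(x,s)-g_0).$$
Since $\sum_ssa_s=1$, we get $\mathbb E[R_0\tilde U(x)]=x+e(x)$ on the unit ball. By (10),
$$\mathbb E\|e(X_1)\|^2\le\frac{4^J(J+1)^2\Gamma^2}{k_0^2N}\le4^J(J+1)^2\,\frac{128S^2J^{3/2}}A\le4^{-J},$$
where the last step uses $S^2\le J$ and $A\ge e^{1024J}$.

*Step 4: approximation.* Put $V(x)=U(x)-\tilde U(x)\mathbf 1\{\|x\|\le1\}$. Since $\int\|x\|^2d\nu_u=1/u$,
$$\Phi(u)-\frac1u=\int\langle\mathbb E[R_0V(x)],x\rangle\,d\nu_u+\int_{\|x\|\le1}\langle e(x),x\rangle\,d\nu_u-\int_{\|x\|>1}\|x\|^2\,d\nu_u.$$

Let $u\ge4$. By (4), both $\nu_u(\|x\|>1)$ and the third integral are at most $e^{-d/2}$. By Step 3, the absolute value of the second integral has $\omega$-average at most $2^{-J}$.

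By Lemma 3, $\|V(x)\|_{L^2}$ is at most $2^{-J}/k_0$ inside the ball and at most $9\sqrt\rho$ outside it. By Cauchy–Schwarz and (5), the first integral has absolute value at most
$$\frac\Gamma{\sqrt{ud}}\Big(\frac{2^{-J}}{k_0}+9\sqrt\rho\,e^{-d/4}\Big)\le\frac S2\big(64\sqrt J\,2^{-J}+9e^{-d/4}\big).$$

As $d\ge1024J$, the total is $O(J2^{-J})$, which is at most $e^{-J/2}$ for $J\ge J_0$. Both bounds in (3) hold, so Lemma 2 gives $S\ge\sqrt{J/K}/144$. □

**Proof of Lemma 6.** Each group of $T$ releases at level $j$ costs $T\alpha/(2\sigma_j^2)=b_j\varepsilon$. The total is at most $2\varepsilon\sum_jb_j\le\varepsilon$.

*The levels.* Let $\mu_j=\mathbb EY_j$. By Lemma 1(i), $\mu_0+\dots+\mu_m$ is within $e^{-m}\le\gamma$ of the target. For $j\ge1$, it also gives $\mu_j=\frac1n\sum_xw_xv_x$ with $0\le w_x\le\beta_j$. By Lemma 1(ii), the covariance of $Y_j$ is at most $s_j^2I$, where
$$\frac3T+\frac{c_j^2\gamma^2}{2b_jKd}\le s_j^2:=\frac{c_j^2\gamma^2}{b_jKd},\qquad\text{so that}\qquad s_j=\frac{A\gamma^2c_j}{\sqrt{b_jK}}.$$
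In particular, $\mathbb E\|Y_0-\mu_0\|^2=O(\gamma^2c_0^2/K)$.

*The fit.* Fix $j\ge1$, and let $r_t=Y_j-p_{t-1}$. By Lemma 1(i) with one direction, $c=3$ and $\lambda=1$, the conditional mean of $H_t$ is
$$\bar H_t=\frac{2\beta_j}n\sum_xh_3(v_x)\,\mathrm{sign}\langle r_t,v_x\rangle\,v_x,\qquad\tfrac12\le h_3(v_x)\le1.$$
Since $2\beta_jh_3(v_x)\ge w_x$, we have $\langle\bar H_t-\mu_j,r_t\rangle\ge0$. Therefore
$$\langle\bar H_t-\mu_j,p_{t-1}-\mu_j\rangle\le\langle\bar H_t-\mu_j,Y_j-\mu_j\rangle\le\frac{3\beta_j}n\sum_x|\langle v_x,Y_j-\mu_j\rangle|.$$
The right side has expectation at most $3\beta_js_j$.

Lemma 1(ii) and $T\gamma^2\ge d$ give $\mathbb E\|H_t-\mu_j\|^2\le62\beta_j^2T\gamma^2/b_j$. Put $e_t=t(p_t-\mu_j)=e_{t-1}+H_t-\mu_j$. Then
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t-1}\|^2+6(t-1)\beta_js_j+62\beta_j^2T\gamma^2/b_j.$$
Summing over $t$ and dividing by $T^2$ gives
$$\mathbb E\|P_j-\mu_j\|^2\le3\beta_js_j+62\beta_j^2\gamma^2/b_j.$$

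*The total.* We have $\beta_j\max\{1,A\}=e^{1-j}$, $c_j^2\le(1+j)c_0^2$, and $c_0^2\ge K$. Hence
$$\mathbb E\|P_j-\mu_j\|^2=O\Big(\frac{\gamma^2c_0^2}K\sqrt{1+j}\,\Big(\frac{\sqrt2}e\Big)^j\Big).$$
The square roots of these bounds are summable in $j$. The triangle inequality in $L^2$ gives squared error $O(\gamma^2c_0^2/K)$, as claimed. □

**Proof of Theorem 2.** *Upper bound.* Take $T=\lceil d/\gamma^2\rceil$ iterations with
$$q_t=1,\qquad\sigma_t^2=T/(2\rho),\qquad c_t^2=c^2=5K+4\log(1/\gamma),\qquad\eta_t=1/t.$$
Then $e_t=t(\theta_{t+1}-\theta^*)$ satisfies $e_0=0$ and $e_t=e_{t-1}-(G_t+\theta^*)$.

The gradient of the average loss is monotone and equals $-\theta^*$ at $\theta^*$. By Lemma 1, $G_t$ has conditional bias at most $\gamma$, and $\mathbb E\|G_t+\theta^*\|^2\le V$ for some $V=O(T\gamma^2c^2/K)$. Hence
$$\|e_t\|_{L^2}^2\le\|e_{t-1}\|_{L^2}^2+2\gamma\|e_{t-1}\|_{L^2}+V.$$
By induction, $\|e_t\|_{L^2}\le\gamma t+\sqrt{Vt}$. Dividing by $T$ at $t=T$ proves the bound.

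*Lower bound.* Put $J=\log(1/\gamma)$. If $J<64K$, use Lemma 4. If $\mathrm{err}>e^{-J/2}$, then $\mathrm{err}^2>\gamma\ge\gamma^2J$. Assume that neither holds.

On linear losses, $G_t$ does not depend on $\theta_t$, and $\hat\theta=-\sum_tw_tG_t$ for fixed numbers $w_t$. Define
$$\Phi(u)=\frac1K\sum_tw_t\,\mathbb E_{y\sim\mathcal N(0,I_K/u)}\langle\mathrm{clip}_{c_t}(y),y\rangle.$$
On $n$ copies of a record with $\|x\|^2=1/u\le1/4$, we have $\Phi(u)=\langle\mathbb E\hat\theta,x\rangle$. Thus $|\Phi(u)-1/u|\le\mathrm{err}\le e^{-J/2}$ for all $u\ge4$.

Continue the Gaussian density to $\mathrm{Re}\,u>0$. Its modulus is $(|u|/\mathrm{Re}\,u)^{K/2}$ times the density at $\mathrm{Re}\,u$. The growth bound in (3) therefore holds with $M=\sum_t|w_t|c_t/\sqrt K$, and Lemma 2 gives $M^2\ge J/(256K)$.

Finally, (6) with $k=1$ and Jensen's inequality give $\sum_tq_t^2/\sigma_t^2\le16\rho$. Counting only the added noise and applying Cauchy–Schwarz,
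$$\mathrm{err}^2\ge\frac d{n^2K}\sum_t\frac{w_t^2c_t^2\sigma_t^2}{q_t^2}\ge\frac{M^2\gamma^2}{16}=\Omega(\gamma^2J/K).\qquad\square$$
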